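\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\boldsymbol{t}}
\newcommand{\Cmin}{\underline{C}}
\newcommand{\E}{\mathbb{E}}

\title{A dichotomy for Multimode Stochastic Shortest Path problems\\
and semi-Lagrangian Eikonal schemes.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Multimode Stochastic Shortest Path problem with causal modes can be solved
by a Dijkstra-like method. We show that a single non-causal mode changes the
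complexity of the whole problem class. Fix a finite family of mode costs, and
consider the problems built from their positive multiples and from
deterministic transitions. We attach an exponent $\theta\in[0,1]$ to the
family. If $\theta=0$, a Dijkstra-like method solves all these problems.
If $\theta>0$, every stochastic shortest path problem with positive costs and
boundedly many transitions per node reduces to one of them, up to any
prescribed accuracy and with polylogarithmic overhead. In that case
cold-started methods based on Bellman updates need exponentially many updates
in the worst case, in any order. Moreover, up to polynomial factors in the
number of nodes, $\theta$ is the exact exponent with which their work grows in
the ratio of the largest value to the smallest cost. We also treat
semi-Lagrangian schemes on Cartesian grids, with a fixed strictly convex speed
profile and an arbitrary scalar speed factor. For every non-acute simplicial
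stencil that contains the coordinate directions, the worst-case number of
updates per gridpoint is at least a positive power of the speed contrast, for
contrasts up to exponential in the side of the grid.
\end{abstract}

\section{Introduction.}

The value function of a Stochastic Shortest Path (SSP) problem on $M$ nodes
solves a system of $M$ coupled nonlinear equations. If the value decreases
along every transition of some optimal policy, a Dijkstra-like method decouples
this system in $O(M\log M)$ operations \cite{Bertsekas}.
Vladimirsky \cite{Vlad} made this criterion checkable for {\em Multimode} SSPs
(MSSPs). There the controller selects a set of successor nodes, called a mode,
and then pays for a probability distribution on that set. If the cost function
of each mode is {\em causal}, label-setting works no matter how the modes are
connected or how their costs are scaled. Our goal is to determine what happens
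when this condition fails.

The criteria of \cite{Vlad} were broadened in \cite{GV}, and a necessary and
sufficient condition for the correctness of an abstract Dijkstra algorithm is
given in \cite{SMPH}. But the failure of one algorithm says little about the
difficulty of a problem. Deterministic controls are always available in an
MSSP, so one might expect a slight loss of causality to cost only a few extra
updates per node. Indeed, Mirebeau and Mansour \cite{MM} and Mirebeau and Mouheb
\cite{MMo} solve non-causal Eikonal schemes to tolerance $\varepsilon$ in
$O(M\log^2(M/\varepsilon))$ operations. Their constants depend on the metric,
whereas the cost of Dijkstra's method does not.

We show that this difference cannot be removed by any ordering of updates, and
that non-causal MSSPs are as hard as general SSPs. Let $\F$ be a finite family
of mode costs. An {\em $\F$-MSSP} uses only deterministic transitions and
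positive multiples of these costs. Let $R$ be the ratio of its largest value to
its smallest transition cost. In Section \ref{s:graphs} we define an exponent
$\theta=\theta(\F)$ by an inequality on single modes. It vanishes exactly when
$\F$ is causal. When $\theta>0$, we prove the following.
\begin{enumerate}
\item Consider any SSP with $N$ nodes, boundedly many transitions per node,
costs at least $1$ and values at most $H$. Solving it to relative accuracy
$\varepsilon$ reduces to solving one $\F$-MSSP with
$O(N\log^2(2H/\varepsilon))$ nodes (Theorem \ref{thm:reduction}).
\item For every $\alpha\in(0,\theta)$, there are $\F$-MSSPs on which every
cold-started sequence of Bellman updates needs $\Omega(MR^\alpha)$ steps to
bring the error below half of the smallest cost. Here $R$ may be exponential
in $M$ (Theorem \ref{thm:lower}).
\item The exponent is sharp. On every $\F$-MSSP, value iteration reaches that
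accuracy in $O(MR^\theta\log 2R)$ sweeps (Theorem \ref{thm:upper}).
\end{enumerate}
The first two results rest on one construction. Copies of any non-causal mode,
used at geometrically growing scales, imitate a transition of {\em negative}
cost, up to an exponentially small chance of failure.

The main source of MSSPs is the discretization of static Hamilton-Jacobi
equations. There causality corresponds to acuteness of the stencil, and
label-setting is known as Fast Marching \cite{Tsi,Sethian,SV,Vlad,Mir}.
Cacace, Cristiani and Falcone \cite{CCF} gave heuristic and numerical evidence
that local single-pass methods cannot treat general equations. Our graph
constructions do not apply directly in this setting, since the grid fixes the
connections. In Section \ref{s:grid} we therefore also fix the stencil and a
strictly convex anisotropy, and vary only a scalar factor in the speed. We prove
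that every non-acute stencil containing the coordinate directions forces
$M\Gamma^\gamma$ updates in the worst case. Here $\gamma>0$, and the speed
contrast $\Gamma$ may be exponential in the side of the grid
(Theorem \ref{thm:grid}). Section \ref{s:concl} discusses limitations and open
problems.

\section{MSSPs and relaxation methods.}
\label{s:setting}

\subsection{Problems generated by a family of modes.}
We follow the setting of \cite{Vlad}. There are $M$ nodes and an absorbing
target $\T$. Each node $x$ has one or more modes $m=(z_1,\dots,z_n)$, which are
lists of other nodes. Each mode has a positive continuous cost $C^m(x,\cdot)$
on the probability simplex $\Xi_n$. The control $(m,\xi)$ costs $C^m(x,\xi)$
and leads to $z_j$ with probability $\xi_j$. A mode with $n=1$ will be called a
{\em link}. We assume that $\T$ can be reached from every node, and that the
total size of the modes of a node is at most a constant $\kappa$.
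The Bellman operator is
\begin{equation}\label{eq:T}
(TW)(x)=\min_m\ \min_{\xi}\Big\{C^m(x,\xi)+\sum_j\xi_jW(z_j)\Big\},
\qquad W(\T)=0,
\end{equation}
with the convention $0\cdot\infty=0$.

By \cite{BT}, the value function $U$ is the only finite fixed point of $T$, and
$T^kW\to U$ for every finite $W$. A stationary policy attaining the minima in
$TU$ is optimal and reaches $\T$ almost surely. Since $T$ is monotone, for
finite $W$ we have
\begin{equation}\label{eq:comparison}
TW\le W\ \Longrightarrow\ U\le W,\qquad\qquad
TW\ge W\ \Longrightarrow\ U\ge W.
\end{equation}
We write $\Cmin$ for the smallest cost of any control in the problem and call
$R=\max U/\Cmin$ the {\em range}.

Let $\F$ be a finite family of positive continuous functions $C:\Xi_n\to\R$,
where $n\le\kappa$ may vary. An {\em $\F$-MSSP} is an MSSP in which each mode
is either a link or has cost $sC$, with $C\in\F$ and $s>0$. The multiplier $s$
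may differ from mode to mode. We set $\Upsilon=\max_{C\in\F}(\max C/\min C)$.

\subsection{Relaxation methods.}
Our unconditional lower bounds apply to the following class of algorithms.

\begin{definition}
A {\em relaxation method} keeps a list of labels for each node $x\ne\T$.
It starts {\em cold}: either all initial labels satisfy
$W(x)\ge U(x)+\Cmin$, or all satisfy $W(x)\le U(x)-\Cmin$.
An {\em update} of $x$ appends to its list the label $(TW)(x)$, where each
$W(z)$ is any label from the list of $z$. The method has reached
{\em accuracy $\varepsilon$} once every node has a label within
$\varepsilon\Cmin$ of its value.
\end{definition}

The usual initial guesses $+\infty$ and $0$ are both cold. The order of updates
is arbitrary and may even be chosen with knowledge of $U$. With these initial
guesses, the definition covers value iteration and its asynchronous variants,
label-setting, label-correcting \cite{PBT,BR}, fast sweeping \cite{Zhao}, and
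the supersolution iterates of the narrow band method \cite{MMo}.

\begin{remark}[{\em Prior work on slow convergence}]
Bonet \cite{Bonet} bounds the number of value iterations for general SSPs in
terms of the range. It is also well known that chains which repeatedly fall
back to their starting point make value iteration exponentially slow; see,
e.g., \cite{HM}. We use such chains too. In an MSSP, however, the controller
can refuse every risk at no more than $\Upsilon$ times the price. We must make
falling back {\em optimal}, using only the modes that happen to be in $\F$.
Classifying problems by their permitted local ingredients follows the pattern
of Schaefer's dichotomy theorem \cite{Schaefer}.
\end{remark}

\section{The dichotomy on graphs.}
\label{s:graphs}

Implied constants in this section depend only on $\F$, $\kappa$ and the
exponent $\alpha$ under consideration.

\subsection{The causality exponent.}
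For $C\in\F$ and $W\in\R^n$, let
$V=V(W)=\min_{\xi\in\Xi_n}\{C(\xi)+\xi\cdot W\}$, and let $\Xi^*(W)$ be the set
of minimizers. We call $\F$ {\em causal} if, for all $C$ and $W$, some
minimizer is supported on $\{j: W_j<V\}$. (The absolute causality of
\cite{Vlad} asks this of every minimizer.) In that case each $\F$-MSSP has an
optimal policy along which $U$ strictly decreases. A Dijkstra-like method then
computes $U$ exactly, with $O(M)$ updates and $O(M\log M)$ other operations
\cite{Bertsekas,Vlad}.

\begin{definition}
A number $\alpha\in(0,1]$ is {\em admissible} if
\begin{equation}\label{eq:adm}
\sum_j\xi_j\,(u-W_j)_+^{\alpha}\ \ge\ (u-V)^{\alpha}
\qquad\text{for all } C\in\F,\ W\in\R^n,\ \xi\in\Xi^*(W),\ u>V.
\end{equation}
The {\em causality exponent} $\theta=\theta(\F)$ is the infimum of the
admissible numbers.
\end{definition}

The number $1$ is admissible, since $\sum_j\xi_j(u-W_j)=u-V+C(\xi)$.
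Condition (\ref{eq:adm}) is unaffected by rescaling $C$, and it always holds
for links.

\begin{lemma}\label{lem:zero}
The family $\F$ is causal if and only if $\theta=0$.
\end{lemma}
\begin{proof}
Consider the property $(*)$: for all $C$ and $W$, no minimizer gives positive
probability to an index with $W_j>V$. It makes every $\alpha$ admissible.
Conversely, letting $\alpha\to0$ in (\ref{eq:adm}) gives
$\sum_{W_j<u}\xi_j=1$ for every $u>V$. Thus $(*)$ is equivalent to $\theta=0$.

Assume $(*)$. Let $J=\{j:W_j\ge V\}$, and obtain $W^t$ by adding $t>0$ to the
coordinates in $J$. Since $C>0$, a minimizer for $W$ gives $J$ probability less
than one. Hence $V(W^t)<V+t$, and by $(*)$ the minimizers for $W^t$ vanish on
$J$. Their limit points as $t\to0$ lie in $\Xi^*(W)$, so $\F$ is causal.

Now suppose that $\xi\in\Xi^*(W)$, $\xi_j>0$ and $W_j>V$. Lower $W_j$ slightly,
keeping it above $V$. The minimum strictly decreases, so every new minimizer
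must use $j$. Hence $\F$ is not causal.
\end{proof}

\begin{example}
Let $n=2$ and $W_1>V>W_2$. With $s=1/(u-V)$, condition (\ref{eq:adm}) reads
$\sum_j\xi_j(1-s(W_j-V))_+^\alpha\ge1$. The left side equals $1$ at $s=0$, is
concave up to $s=1/(W_1-V)$, and increases afterwards. So only $u=W_1$ has to
be checked. For the isotropic cost $C(\xi)=|\xi_1v_1+\xi_2v_2|$, with unit
vectors $v_1,v_2$ at an obtuse angle $\beta$, this gives
$$
\theta=\max_{0<\phi<\beta-\pi/2}\
\frac{\log\big(1+\sin\phi/\sin(\beta-\phi)\big)}
{\log\big(1+\cos\phi/|\cos(\beta-\phi)|\big)},
$$
where $\phi$ is the angle between $v_2$ and the optimal direction. Thus
$\theta\approx0.16$ for $\beta=120^\circ$ and $\theta\approx0.46$ for
$\beta=150^\circ$.
\end{example}

\begin{theorem}\label{thm:upper}
In an $\F$-MSSP of range $R$, an optimal stationary policy visits each node at
most $\Upsilon R^\theta$ times on average. Value iteration started from
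$+\infty$ reaches accuracy $\varepsilon\in(0,1)$ after
$O(MR^\theta\log(2R/\varepsilon))$ sweeps of $M$ updates each.
\end{theorem}
\begin{proof}
Let $\alpha$ be admissible, and let $y_0=x,y_1,\dots$ be the optimal process.
Put $u=U(x)$ and $Y_k=(u-U(y_k))_+$, and let $c$ be the cost of the control used
at $x$. Then $\E Y_1\ge c$. Also $Y_1\le\Upsilon c$, because each node of that
mode can be reached deterministically for at most $\Upsilon c$. Therefore
$$
\E Y_1^\alpha\ \ge\ (\Upsilon c)^{\alpha-1}\,\E Y_1\ \ge\ c^\alpha/\Upsilon .
$$
Let $\tau$ be the first $k\ge1$ with $Y_k=0$ or $y_k=\T$. By (\ref{eq:adm}),
the process $(Y^\alpha_{k\wedge\tau})_{k\ge1}$ is a bounded submartingale.
Hence $u^\alpha\Pr(y_\tau=\T)\ge c^\alpha/\Upsilon$. On the event $y_\tau=\T$
the process never returns to $x$. So the expected number of visits to $x$, from
any starting node, is at most $\Upsilon(u/c)^\alpha\le\Upsilon R^\alpha$.
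Taking the infimum over $\alpha$ proves the first claim.

By Markov's inequality, each block of $\lceil2\Upsilon MR^\theta\rceil$ steps
ends the process with probability at least $1/2$. For finite $W\ge U$ we have
$0\le(T^kW-U)(x)\le\E(W-U)(y_k)$, so that many sweeps halve the maximal error.

It remains to bound the initial error. Some node $z$ of the optimal mode at $x$
has $U(z)\le U(x)-c$. Moving to it deterministically costs at most
$\Upsilon(U(x)-U(z))$. Such moves reach $\T$ within $M$ steps, so after $M$
sweeps $U\le W\le\Upsilon U\le\Upsilon R\,\Cmin$.
\end{proof}

\subsection{Imitating a negative cost.}
A {\em network} is defined like an $\F$-MSSP, except that it has two terminal
nodes, the {\em top} and the {\em bottom}, and a distinguished node called the
{\em inlet}. Some terminal must be reachable from every node. Let $\psi(t)$ be
the value at the inlet when the top has value $t$ and the bottom has value $0$.
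For terminal values $t$ and $t'$, the inlet value is $t'+\psi(t-t')$. We have
$$
\psi(t)=\min\big\{\,\E(\text{cost})+t\,\Pr(\text{exit at the top})\,\big\},
$$
where the minimum is over policies that terminate almost surely. So $\psi$ is
concave, nondecreasing and 1-Lipschitz, with $\psi(0)>0$. The {\em gain}
$\Delta(t)=t-\psi(t)$ is convex, nondecreasing and 1-Lipschitz, with
$\Delta(0)<0$. A transition to the top with cost $-1$ would have
$\Delta\equiv1$.

\begin{lemma}\label{lem:elevator}
Let $0<\alpha<\theta$. For every $\lambda\in(0,\frac12]$ there are a network
with $O(\log(1/\lambda))$ nodes and a number $L>1$ such that
\begin{equation}\label{eq:gain}
\Delta(L)=1,\qquad
0\le\Delta(t')-\Delta(t)\le\lambda\,(t'-t)\quad\text{for }t\le t'\le L.
\end{equation}
The bottom is reachable from the inlet, and all costs are bounded below by a
positive constant. The number $L$ and the values of all nodes for $t\le L$ are
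at most $O(\lambda^{-1/\alpha})$.
\end{lemma}

We call this network an {\em elevator} with {\em leak} $\lambda$.

\begin{proof}
Inequality (\ref{eq:adm}) fails for some $C,W,\xi,u$. After rescaling $C$, $W$
and $u$, and then shifting $W$ and $u$, we may assume that $u=0$ and $V=-1$.
Thus $\sum_j\xi_j(-W_j)_+^\alpha<1$. Fix $r>1$. If $W_j<0$, let $n_j$ be the
least integer with $r^{n_j}>-W_j$. If $W_j\ge0$, let $n_j$ be a negative
integer. Taking $r$ close to $1$, and then the latter integers sufficiently
negative, we obtain
\begin{equation}\label{eq:nj}
W_j+r^{n_j}>0\ \text{ for all }j,\qquad\qquad \sum_j\xi_j\,r^{\alpha n_j}\le1.
\end{equation}
Since $C>0$, some $W_j$ is below $V=-1$. Hence $n_*=\max_jn_j\ge1$.

Let $K$ be the least integer with $r^{-\alpha K}\le\lambda$. The network has
nodes $x_i$ and $z_{ij}$ for $1\le i\le K$ and $1\le j\le n$, and its inlet is
$x_1$. We assign heights as follows:
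$$
\text{top}:\ -1,\qquad x_i:\ -r^i,\qquad z_{ij}:\ r^iW_j,\qquad
\text{bottom}:\ -r^{K+n_*}.
$$
The node $x_i$ has the single mode $(z_{i1},\dots,z_{in})$, with cost $r^iC$.
The node $z_{ij}$ has a single link. It leads to the top if $i+n_j\le0$, to the
bottom if $i+n_j>K$, and to $x_{i+n_j}$ otherwise. The cost of this link is the
height it loses. Its endpoint has height at most $-r^{i+n_j}$, so this cost is
at least $r^i(W_j+r^{n_j})>0$. The bottom is reachable from every $x_i$.

The heights satisfy the dynamic programming equations, with $\xi$ as a
minimizer at every $x_i$. So they are the values, and always using $\xi$ is
optimal. In particular, $\Delta(t_0)=r-1$ at $t_0=r^{K+n_*}-1$.

Under this policy the index $i$ is a random walk with steps $n_j$, and
$r^{\alpha i}$ is a supermartingale by (\ref{eq:nj}). The probability of exiting
at the bottom is therefore at most $r^{\alpha}/r^{\alpha(K+1)}\le\lambda$. This
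probability is a subgradient of $\Delta$ at $t_0$. By convexity, all slopes of
$\Delta$ to the left of $t_0$ are at most $\lambda$.

Dividing all costs by $r-1$ gives (\ref{eq:gain}) with $L=t_0/(r-1)$. The size
bounds follow from $r^K\le r\lambda^{-1/\alpha}$.
\end{proof}

\subsection{A lower bound for relaxation methods.}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,\theta)$ there is $c>0$ with the following property.
For all $R\ge1/c$ and $M\ge c^{-1}\log R$, there is an $\F$-MSSP with $M$ nodes
and range at most $R$ on which every relaxation method needs at least
$cMR^\alpha\log(1/\varepsilon)$ updates to reach accuracy
$\varepsilon\in(0,1)$.
\end{theorem}
\begin{proof}
Fix $\alpha'\in(\alpha,\theta)$ and take the elevator for $\alpha'$ with leak
$\lambda=c_1R^{-\alpha'}$. Identify its bottom with $\T$. Turn its top into a
node $o$, with a link of cost $\frac12$ to the inlet. Then $t_*=U(o)$ satisfies
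$t_*=\frac12+\psi(t_*)$, that is, $\Delta(t_*)=\frac12$. By (\ref{eq:gain}),
$$
L-t_*\ \ge\ 1/(2\lambda)\ \ge\ \Cmin .
$$
In particular $t_*<L$, so the range is at most $R$ if the constant $c_1$ is
large.

Let $U^t$ denote the values in the elevator when $o$ is held at $t$. They are
nondecreasing and 1-Lipschitz in $t$, and $U^{t_*}=U$. Suppose the method starts
from above, and put $e_j=(1-\lambda)^j\Cmin$. We claim that after $j$ updates of
$o$ all labels are at least $U^{t_*+e_j}$. This holds initially. It is preserved
by updates of other nodes, since $U^t$ satisfies their equations. An update of
$o$ produces a label no smaller than
$$
\tfrac12+\psi(t_*+e_j)=t_*+e_j-\big(\Delta(t_*+e_j)-\Delta(t_*)\big)
\ \ge\ t_*+e_{j+1},
$$
which proves the claim. For a start from below, the same argument bounds all
labels above by $U^{t_*-e_j}$. In both cases accuracy $\varepsilon$ requires
$(1-\lambda)^j\le\varepsilon$, and hence $j\ge\log(1/\varepsilon)/(2\lambda)$.

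Now take $\Omega(M/\log R)$ disjoint copies with a common target, and link any
remaining nodes to $\T$ at cost $\frac12$. The bound applies to each copy, and
$R^{\alpha'}/\log R=\Omega(R^\alpha)$.
\end{proof}

Taking $R=e^{cM}$ and using Lemma \ref{lem:zero}, we obtain the following.

\begin{corollary}
Either $\F$ is causal, and a Dijkstra-like method solves every $\F$-MSSP exactly
with $O(M)$ updates, or there are $\F$-MSSPs with $\log R=O(M)$ on which every
relaxation method needs $2^{\Omega(M)}$ updates to reach accuracy $\frac12$.
\end{corollary}

\subsection{One non-causal mode simulates general SSPs.}
The next result concerns algorithms of any kind. Let $\mathcal S$ be an SSP with
$N$ nodes, finite control sets, costs $C(x,a)\ge1$ and transition probabilities
$p(x,z,a)$. We assume that each node has at most $\kappa$ pairs $(z,a)$ with
$p(x,z,a)>0$. No deterministic controls need be available. Let $H$ be a given
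upper bound on its value function $u$. Discounted Markov Decision Processes are
a special case, since a discount is a probability of termination.

\begin{theorem}\label{thm:reduction}
Let $0<\alpha<\theta$. Given $\mathcal S$, $H$ and $\varepsilon\in(0,1)$, one
can construct numbers $L',\eta>0$ and an $\F$-MSSP containing the nodes of
$\mathcal S$, whose value function satisfies
$$
(1-\varepsilon)\,u(x)\ \le\ \frac{U(x)-L'}{\eta}\ \le\ (1+\varepsilon)\,u(x)
\qquad\text{for all nodes $x$ of }\mathcal S.
$$
The number of its nodes and the number of arithmetic operations in the
construction are $O(N\log^2(2H/\varepsilon))$. Its range is
$O((H/\varepsilon)^{1/\alpha})$, and $1/\eta=O(H^2/\varepsilon)$.
\end{theorem}
\begin{proof}
{\em Step 1: a coin.}
Let $\psi_0,\Delta_0,L_0$ belong to an elevator with leak $\frac12$. A concave
function on $\R$ has a second-order Taylor expansion at almost every point.
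Choose such a point $t_1\in(0,L_0)$ for $\psi_0$, with $\Delta_0(t_1)>0$. Since
$\Delta_0$ is convex and $\Delta_0(0)<0$, we have
$q:=\psi_0'(t_1)\in[\frac12,1)$.

Join the top to a new top by a link of cost $t_1+1$, and the bottom to a new
bottom by a link of cost $1$. The inlet value becomes $1+\psi_0(t_1+t)$.
Dividing all costs by $1+\psi_0(t_1)$, we get a fixed network, the {\em coin},
whose inlet value satisfies
\begin{equation}\label{eq:coin}
\chi(t)=1+qt+O(t^2).
\end{equation}
This holds for all $t\in\R$, because $\chi$ is Lipschitz.

For a small constant $c>0$ set $\lambda=c\varepsilon/H$ and
$\eta=c\varepsilon/H^2$, and let $k$ be the least integer with $q^k\le\lambda$.
Let $\psi$ and $L$ belong to an elevator with leak $\lambda$, and put
$L'=L-2\eta H\ge\frac12$.

{\em Step 2: transition probabilities.}
Discard the controls that cost more than $H$, as they are never optimal. For
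each remaining pair $(x,a)$ we build a binary tree by the interval algorithm of
Han and Hoshi \cite{HH}. Partition $[0,1)$ into cells of lengths $p(x,z,a)$.
The root is $[0,1)$. An interval contained in the cell of $z$ is a leaf, and is
identified with $z$. Any other interval at depth $k$ is a leaf identified with
an arbitrary node of $\mathcal S$. All remaining intervals are {\em tosses},
and each is split into two children in the proportion $q:(1-q)$.

At each depth $j$, fewer than $\kappa$ intervals fail to lie in a single cell,
and each has length at most $q^j$. So the tree has $O(k)$ tosses. A random
descent with probabilities $q$ and $1-q$ meets $O(1)$ tosses on average. It ends
with a distribution within $\kappa q^k$ of $p(x,\cdot,a)$ in total variation.

{\em Step 3: the MSSP.}
Call the tosses and the nodes of $\mathcal S$, including its target,
{\em junctions}. Add a new target $\T$. Each junction $y$ is the top of its own
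elevator, with leak $\lambda$, bottom $\T$ and inlet $\hat y$. In addition:
\begin{itemize}
\item the old target has a link to $\T$ of cost $L'$;
\item every other node $x$ of $\mathcal S$ has, for each control $a$, a link of
cost $1+\eta C(x,a)$ to $\hat y$, where $y$ is the root of the tree of $(x,a)$;
\item a toss with children $z,z'$ is the inlet of a coin with top $\hat z$ and
bottom $\hat z'$.
\end{itemize}
This is an $\F$-MSSP of the stated size, and $\T$ is reachable from every node.

{\em Step 4: comparison.}
Let $w$ be a function on the nodes of $\mathcal S$, vanishing at its target,
with $0\le w\le2H$. Put $W=L'+\eta w$ on these nodes. Extend $W$ to all other
nodes by solving their dynamic programming equations, working from the leaves of
each tree to its root. If a junction has $W(y)\in[L',L]$, then (\ref{eq:gain})
gives
$$
W(y)\ \le\ 1+W(\hat y)\ \le\ \min\{L,\ W(y)+2\lambda\eta H\}.
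$$
The value at a toss lies between $1+W(\hat z)$ and $1+W(\hat z')$. By induction,
all junctions have values in $[L',L]$. So (\ref{eq:coin}) yields, at each toss
$y$,
$$
W(y)=qW(z)+(1-q)W(z')+O(\lambda\eta H+\eta^2H^2).
$$
We add these errors along the random descent of Step 2. At the root $y$ of the
tree of $(x,a)$ this gives
$$
1+W(\hat y)=L'+\eta\sum_zp(x,z,a)\,w(z)+O(\lambda\eta H+\eta^2H^2+q^k\eta H).
$$
The error is $O(c\,\eta\varepsilon)$, which is at most $\eta\varepsilon$ for
small $c$. Writing $T_{\mathcal S}$ for the Bellman operator of $\mathcal S$, we
conclude that
$$
\big|(TW)(x)-L'-\eta\,(T_{\mathcal S}w)(x)\big|\le\eta\varepsilon
$$
at every non-target node of $\mathcal S$. At all other nodes $TW=W$.

The costs in $\mathcal S$ are at least $1$. So for $w=(1+\varepsilon)u$ we have
$T_{\mathcal S}w\le w-\varepsilon$, and hence $TW\le W$. For
$w=(1-\varepsilon)u$ we have $T_{\mathcal S}w\ge w+\varepsilon$, and hence
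$TW\ge W$. The two inequalities of the theorem follow from
(\ref{eq:comparison}). Finally, all costs are bounded below by a positive
constant, and the upper comparison function is $O(\lambda^{-1/\alpha})$. This
bounds the range.
\end{proof}

\begin{corollary}
Suppose that, for one non-causal family $\F$, some algorithm solves all
$\F$-MSSPs within $\varepsilon\Cmin$ in
$M\operatorname{polylog}(MR/\varepsilon)$ operations. Then all problems
$\mathcal S$ as above can be solved to relative accuracy $\varepsilon$ in
$N\operatorname{polylog}(NH/\varepsilon)$ operations.
\end{corollary}

We know of no such algorithm for general SSPs or for discounted Markov Decision
Processes.

\section{The dichotomy for Eikonal schemes on Cartesian grids.}
\label{s:grid}

Consider time-optimal control in $\R^d$, $d\ge2$, with a speed of the form
$f(x,a)=f_0(x)f_1(a)$. The anisotropy is described by the positively homogeneous
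function $G(y)=|y|/f_1(y/|y|)$. We make two assumptions.
\begin{itemize}
\item[{\bf (G1)}] The speed profile $\{G\le1\}$ is compact and strictly convex,
with $0$ in its interior.
\item[{\bf (G2)}] The stencil is a finite list of modes, each consisting of $d$
linearly independent vectors of $\Z^d$. Their cones cover $\R^d$ and have
disjoint interiors. The set $S$ of all these vectors contains
$\pm e_1,\dots,\pm e_d$.
\end{itemize}
On the grid $\Omega=\{1,\dots,n\}^d$, with $M=n^d$ points, the semi-Lagrangian
scheme of \cite[Section 4]{Vlad} is
\begin{equation}\label{eq:scheme}
U(x)=\min_{(v_1,\dots,v_d)}\ \min_{\xi\in\Xi_d}
\Big\{c(x)\,G\Big(\sum_j\xi_jv_j\Big)+\sum_j\xi_jU(x+v_j)\Big\},
\qquad U=0\ \text{ outside }\Omega .
\end{equation}
Here $c(x)>0$ is the grid spacing divided by the local value of $f_0$. This is
an MSSP in which the points outside $\Omega$ are copies of the target. Its
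{\em contrast} is $\max c/\min c$. As in \cite{Mir}, the stencil is {\em acute}
if $G(y+y')\ge G(y)$ whenever $y$ and $y'$ lie in the cone of the same mode.

\begin{theorem}\label{thm:grid}
Assume {\bf (G1)} and {\bf (G2)}.
\begin{itemize}
\item[(a)] If the stencil is acute, a Dijkstra-like method solves
(\ref{eq:scheme}) exactly for every $c$.
\item[(b)] Otherwise there are $\gamma,c_0>0$, depending only on $G$ and the
stencil, with the following property. Whenever $1/c_0\le\Gamma\le e^{c_0n}$,
there is a function $c$ of contrast at most $\Gamma$ for which every relaxation
method needs at least $M\Gamma^\gamma$ updates to reach accuracy $\frac14$.
\end{itemize}
\end{theorem}

For example, part (b) applies to the planar 4-point stencil with any
non-diagonal Riemannian norm. After a linear change of variables, it also
applies to the isotropic Eikonal equation on any lattice of congruent obtuse
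triangles.

Part (a) is known \cite{SV,Vlad,Mir}, and we recall the reason. The function
$cG(\sum\xi_jv_j)+\sum\xi_j(W_j-V)$ is non-negative for $\xi\ge0$ and vanishes
at a minimizer. By acuteness, setting to zero the coordinates with $W_j\ge V$
does not increase it. The remaining vector is nonzero, and normalizing it gives
a causal minimizer.

To prove part (b) we design the {\em solution} first and then read off the
speed. Constants below depend only on $G$ and the stencil.

\subsection{Local behavior of nearly optimal controls.}
Write $\delta=\Cmin$. A control at $x$ is {\em plausible} if it attains the
minimum in $(TW)(x)$ for some $W$ with $\|W-U\|_\infty\le\delta$.

\begin{lemma}\label{lem:trap}
Let $x_0\in I\subset\Omega$. Suppose that, under every policy using only
plausible controls, the process started at $x_0$ stays in $I$ for $j$ steps with
probability at least $\frac12$. Then every relaxation method makes more than $j$
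updates in $I$ before reaching accuracy $\frac14$.
\end{lemma}
\begin{proof}
Suppose the method starts from above. Let $W_0=U+\delta\mathbf 1_I$, and let
$W_{i+1}$ equal $TW_i$ on $I$ and $U$ elsewhere. Then $W_0\ge W_1\ge\dots\ge U$.
By induction, after $i$ updates in $I$ and any number elsewhere, all labels are
at least $W_i$. If a control attains the minimum in $(TW_i)(x)$ at $x\in I$,
then it is plausible, and its random successor $z$ satisfies
$$
(W_{i+1}-U)(x)\ \ge\ \E\,(W_i-U)(z).
$$
Iterating gives $(W_j-U)(x_0)\ge\delta/2$. For a start from below, take
$W_0=U-\delta\mathbf 1_I$ and use the controls attaining the minimum in $TU$.
All inequalities are then reversed, and $(W_j-U)(x_0)\le-\delta/2$.
\end{proof}

From now on the stencil is not acute. Then $G(y_*+y')<G(y_*)$ for some $y_*,y'$
in the cone of a mode $m_0$. By continuity and scaling, we may take $y_*$ in the
relative interior of the convex hull of $m_0$. Let $p$ be a subgradient of $G$
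at $y_*$, and put $\ell(y)=-p\cdot y$. By {\bf (G1)},
\begin{equation}\label{eq:wave}
G+\ell\ge0,\qquad\text{with equality only on the ray through }y_* .
\end{equation}
Since $\ell(y')>0>\ell(y_*)$, the mode $m_0$ contains vectors $v$ and $w$ with
$\ell(v)>0>\ell(w)$. Rescaling $G$, we assume that $\ell(w)=-1$. On the slope
$\ell$, the optimal process sometimes takes the uphill step $v$.

\begin{lemma}\label{lem:local}
Let $U$ vanish outside $\Omega$, and suppose that
$D(x):=U(x)-\min_{y\in S}U(x+y)$ is positive on $\Omega$. Then $U$ solves
(\ref{eq:scheme}) for a function $c$ with $c/D$ between two positive constants,
and $\delta\le\min D$. Moreover, there are constants $\Lambda>0$ and
$\sigma,q_0\in(0,1)$ such that the successor $z$ of $x$ under any plausible
control has the following properties.
\begin{itemize}
\item[(i)] Almost surely, $U(z)\le U(x)+\Lambda D(x)$.
\item[(ii)] With probability at least $q_0$, $\ U(z)\le U(x)+2\delta-q_0D(x)$.
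\item[(iii)] Suppose that, for some $s\ge\delta/\sigma$, the quantity
$U(x+y)-U(x)-s\ell(y)$ is at least $-\sigma s$ for all $y\in S$ and at most
$\sigma s$ for all $y\in m_0$. Then $z=x+v$ with probability at least $q_0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G_-,G_+>0$ be the least and greatest values of $G(\sum\xi_jv_j)$ over all
controls. Define
$$
c(x)=\max_{(v_1,\dots,v_d)}\ \max_{\xi\in\Xi_d}\
\frac{U(x)-\sum_j\xi_jU(x+v_j)}{G(\sum_j\xi_jv_j)} .
$$
Then (\ref{eq:scheme}) holds, $D/G_+\le c\le D/G_-$, and
$\delta=G_-\min c\le\min D$. Fix a plausible control at $x$ and a corresponding
$W$. Note that $(TW)(x)\le U(x)+\delta$.

(i) Let $z'$ minimize $W$ on the chosen mode, so that $W(z')\le(TW)(x)$. Moving
probability from $z$ to $z'$ cannot improve the control. Since $G$ is
subadditive, this gives $W(z)\le W(z')+c(x)G(z'-z)$. Hence
$U(z)\le U(x)+2\delta+O(D(x))$, and $\delta\le D(x)$.

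(ii) The variable $U(x)+2\delta-U(z)$ is at most $3D(x)$. Its mean is at least
the cost of the control, and so at least $\nu D(x)$ with $\nu=G_-/G_+$. It is
therefore at least $\nu D(x)/2$ with probability at least $\nu/6$.

(iii) By scaling, assume that $s=1$. The hypothesis and (\ref{eq:wave}) give
$c(x)=1+O(\sigma)$. Consider the expression minimized in $(TW)(x)$, minus
$U(x)$. For a control with mean displacement $y$, it is at least
$G(y)+\ell(y)-O(\sigma)$. For the control in $m_0$ with $y=y_*$, it is at most
$O(\sigma)$. So our control has $G(y)+\ell(y)=O(\sigma)$. By (\ref{eq:wave}) and
{\bf (G2)}, exactly one control has $G(y)+\ell(y)=0$, and it gives positive
probability to $v$. The set of controls is compact, so the claim follows for
small $\sigma$ and $q_0$.
\end{proof}

\subsection{A landscape that traps the optimal process.}
The solution will describe a valley made of $k$ sloping cells, each twice as
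steep as the previous one. A nearly flat channel runs along the upper edge of
the valley and drains back to its beginning. In each cell, the optimal process
has a fixed chance of climbing into this channel.

\begin{proof}[Proof of Theorem \ref{thm:grid}(b)]
We use coordinates in the basis $m_0$. Let $a$ and $b$ be the coefficients of
$w$ and $v$, and let $\zeta\in\R^{d-2}$ collect the others. Distances and
$|\zeta|$ refer to the maximum norm in these coordinates. Let $\rho\ge1$ be an
integer bounding this norm on $S\cup[-1,1]^d$. For a compact connected set
$K\subset\R^d$, put
$$
[K]=\Z^d\cap\big(K+[-\tfrac12,\tfrac12]^d\big).
$$
This set lies within distance $\rho/2$ of $K$ and is connected by the steps
$\pm e_i$. The {\em neighbors} of $x$ are the points of $x+S$, and a {\em path}
moves from each point to one of its neighbors.

{\em Step 1: one trap.}
We use a large even integer $A$, a large number $Y$ and a still larger integer
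$B$, all independent of $k$. For $k\ge2$ define the valley and the channel by
\begin{align*}
I&=\{x\in\Z^d:\ 0\le a<(k+1)A,\ \ -4\rho\le b\le B+2\rho,\ \ |\zeta|\le4\rho\},\\
P&=\big[\{A/2\le a\le kA+2\rho,\ \ B\le b\le B+1,\ \ |\zeta|\le2\rho\}\big]
\ \subset\ I.
\end{align*}
{\em Cell $i$} is the part of $I$ with $iA\le a<(i+1)A$. The {\em walls} are
\begin{itemize}
\item the points outside $I$ that are within distance $\rho$ of $I$ and have
$a<(k+1)A$;
\item the points of $I\setminus P$ with $\max\{|b|,|\zeta|\}>\rho$ and
$iA\le a<iA+\rho$ for some $1\le i\le k$.
\end{itemize}
Thus each cell $i\ge1$ begins with a dam, which has a gate around the axis
$\R w$. Put $E=2^{k+2}A$, and on cell $i\ge1$ let
$$
\varphi_i(x)=E+2^i\,\ell\big(x-(i-1)Aw\big)
=E+2^i\big((i-1)A-a+\ell(v)\,b+O(\rho)\big).
$$
For large $A$ these functions are positive. Given $A$ and $Y$, we choose $B$ so
large that
\begin{equation}\label{eq:high}
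\varphi_i\ge E+2^iY\qquad\text{at the points of cell $i$ with } b\ge B-2\rho .
\end{equation}
Let $Z_0=O(2^k)$ bound $E$ and all the $\varphi_i$ on their cells, and let
$Z=(\Lambda+2)(Z_0+1)$. Define the height
$$
\varphi=\begin{cases}
Z&\text{on the walls},\\
E&\text{on $P$ and on cell }0,\\
\varphi_i&\text{on the rest of cell }i\ge1,\\
0&\text{elsewhere.}
\end{cases}
$$

{\em Step 2: the solution.}
The valley and its walls fit in a coordinate cube of side $O(k)$. Add a margin
wider than the stencil to obtain a block of side $n_0=O(k)$. Assuming that
$n_0\le n$, we place $\lfloor n/n_0\rfloor^d$ translates of this block in
$\Omega$, and set $\varphi=0$ outside them. Call the complement of the inner
cubes the {\em sea}. It is connected by unit steps and contains the exterior of
$\Omega$.

To remove local minima we fill the pits, as is customary in terrain analysis.
Let $\bar\varphi(x)\ge\varphi(x)$ be the least possible maximum of $\varphi$
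along a path from $x$ to the exterior. There is also a path from $x$ to the
exterior along which $\bar\varphi$ is nonincreasing: follow an optimal path
until $\bar\varphi$ drops, and repeat. Let $\tau(x)$ be the least length of such
a path, and set
$$
U=\bar\varphi+\eta\,\tau,\qquad\eta>0 .
$$
Then $D\ge\eta$ on $\Omega$, so Lemma \ref{lem:local} provides the function $c$.

A path realizing $\tau(x)$ is simple. Hence it enters the sea within $n_0^d$
steps, at distance $O(n_0)$ from $x$. Two sea points at distance $O(n_0)$ are
joined in the sea by a path of length $O(n_0)$, along which $\bar\varphi=0$.
So $\tau$ changes by $O(n_0^d)$ between neighbors. Taking $\eta$ to be a small
constant times $n_0^{-d}$, we get
\begin{equation}\label{eq:close}
\big|\,\big(U(x+y)-U(x)\big)-\big(\bar\varphi(x+y)-\bar\varphi(x)\big)\big|
\le\sigma\qquad\text{for }x\in\Omega,\ y\in S .
\end{equation}
In particular $\eta\le D\le Z+1$, and the contrast is $O(2^kk^d)$. We now work
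in one block.

{\em Step 3: the relevant points are not filled.}
We claim that $\bar\varphi=\varphi$ on $P$, and at all points $x\notin P$ with
\begin{equation}\label{eq:dry}
iA+\rho\le a<iA+3\rho,\qquad -2\rho\le b\le B+1,\qquad|\zeta|\le3\rho
\qquad(1\le i\le k).
\end{equation}
Let $J$ be the segment of the axis from $(A/2)w$ to $(k+1)Aw$. The set $[J]$
passes through the gates and contains no wall. Its heights in cell $j\ge1$ are
at most $E-2^j(A-O(\rho))\le E$. From $(k+1)Aw$, steps $w$ lead to the sea at
height $0$. The channel $P$ is connected, and it is joined to $[J]$ inside cell
$0$. This proves the claim for $P$.

From a point $x$ as in (\ref{eq:dry}), first take $A/2$ steps $w$, arriving at
$x'$. Then follow $[K]$, where $K$ runs straight from $x'$ to the axis at
constant $a$ and continues along $J$. For large $A$ this path meets no wall.
The function $\varphi_i$ decreases along the first part. On the portion of $[K]$
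in cell $i$ it is at most $\varphi_i(x)-2^i(A/2-O(\rho))$. In later cells the
heights are at most
$$
E-2^{i+1}(A-O(\rho))\ \le\ E-2^i(A+O(\rho))\ \le\ \varphi_i(x).
$$
If the path meets $P$, then $b(x)\ge B-\rho$, and $\varphi(x)>E$ by
(\ref{eq:high}). So no point of the path is higher than $x$, as claimed.

{\em Step 4: the walls and the channel confine the process.}
Start the process in $P$ and use any plausible controls. If the current point $x$
has $\bar\varphi(x)\le Z_0$, then $D(x)\le Z_0+1$. By Lemma \ref{lem:local}(i)
and (\ref{eq:close}), its successor has $\bar\varphi\le(\Lambda+1)(Z_0+1)<Z$.
Since $\bar\varphi$ takes no values in $(Z_0,Z)$, the successor again has
$\bar\varphi\le Z_0$. Thus the process never visits a wall, and it can leave $I$
only into $\{a\ge(k+1)A\}$.

Now let $x\in P$ with $a\ge A+\rho$. Each of its neighbors lies in $P$, is a
wall, or satisfies (\ref{eq:high}). Hence $D(x)\le\sigma$, and in particular
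$\delta\le\sigma$. By Lemma \ref{lem:local}(i), the successor of $x$ has
$\bar\varphi\le E+\Lambda+1$. Choosing $Y>\Lambda+1$, we see that it lies in $P$.

{\em Step 5: climbing.}
Let $x\notin P$ satisfy
\begin{equation}\label{eq:ramp}
iA+\rho\le a<iA+2\rho,\qquad-2\rho\le b<B,\qquad|\zeta|\le2\rho
\qquad(1\le i\le k).
\end{equation}
All its neighbors lie in cell $i$, and those outside $P$ have
$\bar\varphi\ge\varphi_i$.

Suppose first that no neighbor is in $P$. By Step 3, $\bar\varphi=\varphi_i$ at
$x$ and at $x+y$ for every $y\in m_0$. By (\ref{eq:close}),
Lemma \ref{lem:local}(iii) applies with $s=2^i$. So the process moves to $x+v$
with probability at least $q_0$.

Suppose instead that some neighbor is in $P$. Then $D(x)\ge2^iY-1$ by
(\ref{eq:high}), while every neighbor $z\notin P$ has
$U(z)\ge U(x)-2^i\max_S|\ell|-1$. We choose $Y$ with $q_0Y>\max_S|\ell|+4$.
Lemma \ref{lem:local}(ii) then shows that the process enters $P$ with
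probability at least $q_0$.

A step $v$ increases $b$ by one and leaves $a$ and $\zeta$ unchanged. Hence,
from any point satisfying (\ref{eq:ramp}), the process enters $P$ without
leaving cell $i$ with probability at least $q:=q_0^{B+2\rho}$.

{\em Step 6: counting.}
An {\em excursion} is a maximal time interval spent outside
$P\cup\{x\in I:a<2A\}$. By Step 4, each excursion begins at a point with
$a<2A+\rho$. For $2\le i\le k$, consider its first point with $a\ge iA+\rho$, if
there is one. The preceding point has $iA\le a<iA+\rho$ and is neither a wall
nor in $P$, so it lies in the gate. The new point therefore satisfies
(\ref{eq:ramp}). By Step 5, whatever the past, the excursion then ends inside
cell $i$ with probability at least $q$.

So an excursion leaves $I$ with probability at most $(1-q)^{k-1}$. At most $j$
excursions begin within $j$ steps. Lemma \ref{lem:trap} thus applies with
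$j=\lfloor\frac12(1-q)^{1-k}\rfloor$. Summing over the blocks, every relaxation
method needs at least
$$
\frac{M}{(2n_0)^d}\cdot\frac{(1-q)^{1-k}}2
$$
updates. Finally, take $k=\lfloor\log_3\Gamma\rfloor$. If $c_0$ and $\gamma$ are
small enough, then $n_0\le n$, the contrast $O(2^kk^d)$ is at most $\Gamma$, and
the last bound is at least $M\Gamma^\gamma$.
\end{proof}

\section{Conclusions.}
\label{s:concl}

Causality of the modes was introduced as a sufficient condition for
label-setting. When modes may be freely rescaled and combined with links, we
have shown that any failure of it makes the class as hard as general
bounded-degree SSPs. One local exponent then measures the worst-case slowdown
of relaxation methods. For the schemes of Section \ref{s:grid}, acuteness is
necessary and sufficient for a relaxation method to have a polynomial bound that
is uniform in the speed factor. In particular, for non-acute stencils the
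constants in quasi-linear bounds such as those of \cite{MM,MMo} must grow at
least like a power of the contrast.

These results have several limitations. The unconditional lower bounds do not
cover policy iteration, elimination or interior point methods. For those we
prove only the reduction of Theorem \ref{thm:reduction}, and only on graphs.
The hard instances use costs of very different sizes, and accuracy is measured
against the smallest one. The speeds in Theorem \ref{thm:grid} vary on the scale
of the grid. That theorem is about solving a given discrete system, so it does
not restrict methods that approximate the PDE by changing the stencil
\cite{SV,Mir}.

Theorems \ref{thm:upper} and \ref{thm:lower} agree in the exponent of $R$ but
differ by a factor of $M$. It remains open which exponent is achievable with
work nearly linear in $M$. We also do not know the best $\gamma$ in
Theorem \ref{thm:grid}, or whether strict convexity can be dropped there.

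\small
\begin{thebibliography}{99}
\bibitem{Bertsekas} D.P. Bertsekas, {\it Dynamic Programming and Optimal
Control}, 2nd edition, Vol.~II, Athena Scientific, 2001.
\bibitem{BT} D.P. Bertsekas \& J.N. Tsitsiklis, {\it An analysis of stochastic
shortest path problems}, Math. Oper. Res., 16(3), pp. 580--595, 1991.
\bibitem{Bonet} B. Bonet, {\it On the speed of convergence of value iteration on
stochastic shortest-path problems}, Math. Oper. Res., 32(2), pp. 365--373, 2007.
\bibitem{BR} F. Bornemann \& C. Rasch, {\it Finite-element discretization of
static Hamilton-Jacobi equations based on a local variational principle},
Comput. Vis. Sci., 9(2), pp. 57--69, 2006.
\bibitem{CCF} S. Cacace, E. Cristiani \& M. Falcone, {\it Can local single-pass
methods solve any stationary Hamilton-Jacobi-Bellman equation?}, SIAM J. Sci.
Comput., 36(2), 2014; arXiv:1301.6775.
\bibitem{GV} M.E. Gaspard \& A. Vladimirsky, {\it Monotone causality in
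opportunistically stochastic shortest path problems}, arXiv:2310.14121.
\bibitem{HM} S. Haddad \& B. Monmege, {\it Interval iteration algorithm for MDPs
and IMDPs}, Theoret. Comput. Sci., 735, pp. 111--131, 2018.
\bibitem{HH} T.S. Han \& M. Hoshi, {\it Interval algorithm for random number
generation}, IEEE Trans. Inform. Theory, 43(2), pp. 599--611, 1997.
\bibitem{Mir} J.-M. Mirebeau, {\it Efficient fast marching with Finsler
metrics}, Numer. Math., 126, 2014; arXiv:1208.1430.
\bibitem{MM} J.-M. Mirebeau \& R. Mansour, {\it Solving non-causal schemes for
anisotropic eikonal equations, with quasi-linear complexity}, preprint, 2024.
\bibitem{MMo} J.-M. Mirebeau \& Y. Mouheb, {\it A narrow band method for
non-causal discretizations of anisotropic eikonal equations, with adaptive
width, sub- and super-solution construction, and quasi-linear complexity},
arXiv:2611.17947.
\bibitem{PBT} L.C. Polymenakos, D.P. Bertsekas \& J.N. Tsitsiklis,
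{\it Implementation of efficient algorithms for globally optimal trajectories},
IEEE Trans. Automat. Control, 43(2), pp. 278--283, 1998.
\bibitem{SMPH} T. Sanada, Y. Montacute, K. Phalakarn \& I. Hasuo, {\it A
coalgebraic Dijkstra algorithm}, arXiv:2605.22149.
\bibitem{Schaefer} T.J. Schaefer, {\it The complexity of satisfiability
problems}, Proc. 10th ACM STOC, pp. 216--226, 1978.
\bibitem{Sethian} J.A. Sethian, {\it A fast marching level set method for
monotonically advancing fronts}, Proc. Nat. Acad. Sci., 93(4), pp. 1591--1595,
1996.
\bibitem{SV} J.A. Sethian \& A. Vladimirsky, {\it Ordered upwind methods for
static Hamilton-Jacobi equations: theory and algorithms}, SIAM J. Numer. Anal.,
41(1), pp. 325--363, 2003.
\bibitem{Tsi} J.N. Tsitsiklis, {\it Efficient algorithms for globally optimal
trajectories}, IEEE Trans. Automat. Control, 40, pp. 1528--1538, 1995.
\bibitem{Vlad} A. Vladimirsky, {\it Label-setting methods for multimode
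stochastic shortest path problems on graphs}, Math. Oper. Res., 33(4),
pp. 821--838, 2008; arXiv:0707.0335.
\bibitem{Zhao} H. Zhao, {\it A fast sweeping method for Eikonal equations},
Math. Comp., 74, pp. 603--627, 2005.
\end{thebibliography}
\end{document}
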